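# A Short Proof of the Accuracy of DDPM Sampling from Tilted Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mandal et al. bound the total variation error of a diffusion sampler that is trained on reweighed data in order to sample an exponentially tilted distribution. We give a short proof of their theorem over its whole range of parameters. The sampling error is controlled by the mean of one Lipschitz function, so only the first Wasserstein distance is needed. We estimate that distance by a variance computation in a Hilbert space, with no partitions and no sums over scales. The theorem's case $p=1$ then follows from its case $p=2$ by doubling the dimension.

## 1. INTRODUCTION

A diffusion model produces new samples from the distribution of its training data. In finance, climate modelling and rare event simulation, one often has data from a distribution $\mu$ on $\mathbb R^d$ but wants samples from a tilt $\mu_\theta(dx)\propto\exp(\theta^Tg(x))\,\mu(dx)$. Mandal et al. [1] analyze a two-step method.

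1. Weight $N$ independent samples from $\mu$ in proportion to $\exp(\theta^Tg)$, obtaining a random probability measure $\mu_{N,\theta}$.
2. Fit a score estimate on $\mu_{N,\theta}$ and run the reverse diffusion.

Their main theorem [1, Theorem 4] bounds the total variation (TV) distance between the output and $\mu_\theta$, and it is the result we reprove. Their minimax theorem is independent of it and is not treated here.

The only earlier proof we know is the one in [1]. It inserts a setwise deviation bound into the multiscale coupling of Fournier and Guillin [2], and sums over dyadic shells and cubes to estimate $\mathbb E\mathcal W_p^p(\mu_{N,\theta},\mu_\theta)$. It then transfers the mean squared score error from $\mu_{N,\theta}$ to $\mu_\theta$, separately for $p=2$ and $p=1$. Finally it applies the DDPM convergence theorem of Chen et al. [3].

Our proof uses none of these results. It rests on two facts.

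1. TV error is controlled by the *first* moment of the pathwise score error. Hence $\mathcal W_1$ suffices, even when $p=2$.
2. After division by a suitable weight, a Lipschitz function has a square-integrable gradient. Hence $\mathcal W_1$ is controlled by an average of independent vectors in $L^2$.

Avoiding $\mathcal W_2$ also closes a gap. The hypotheses allow $\mathcal W_2(\mu_{N,\theta},\mu_\theta)=\infty$, so the intermediate estimate [1, Theorem 2] fails in part of its stated range (Section 4).

Both facts have precedents. Smoothing an empirical measure and estimating a negative Sobolev norm is the method of Ambrosio, Stra and Trevisan [4]. Bobkov and Ledoux [5] and Divol [6] give short versions on the cube and the torus. On $\mathbb R^d$, Horowitz and Karandikar [7] combine smoothing with moment bounds and obtain a slower rate, while Ledoux and Zhu [8] use location-dependent smoothing for Gaussian samples. For reweighed samples, Coste and Goldman [9] find the sharp asymptotic order when the densities are regular and bounded above and below on a cube. Our addition is a weight and a smoothing radius that handle arbitrary measures, unbounded supports and importance weights together.

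Bounding TV by a stopped change of measure goes back at least to Kabanov, Liptser and Shiryaev [10], and Gupta et al. [11] use it for diffusion models. We claim no novelty for that device, and we prove the form we need. The idea of driving two forward processes with the same noise is taken from [1].

Section 2 treats the reweighed samples, and Section 3 treats the sampler and states the theorem. Section 4 contains two examples. All proofs are in Appendix A.

## 2. ON THE WASSERSTEIN ERROR OF REWEIGHING

We write $\nu(G)=\int G\,d\nu$ and $M_q(\nu)=\nu(|x|^q)$. Unless stated otherwise, $C$ depends only on $d$ and $q$ and may change from line to line.

### 2.1. THE ESTIMATOR AND ITS WEIGHTS

Let $M(\theta)=\mu(e^{\theta^Tg})$ and $r=e^{\theta^Tg}/M(\theta)$, so that $\mu_\theta=r\mu$. For independent $X_1,\dots,X_N\sim\mu$, the plug-in estimator is
$$
\mu_{N,\theta}=\frac{\lambda}{\bar r},\qquad\text{where}\quad \lambda=\frac1N\sum_{i=1}^N r(X_i)\delta_{X_i},\quad \bar r=\frac1N\sum_{i=1}^N r(X_i).
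$$
The bounds in [1] involve
$$
\rho=\frac{M(2\theta)}{M(\theta)^2},\qquad C_w=M(2\theta)M(-2\theta),\qquad V=e^{|\theta|g_{\max}}\frac{M(2\theta)}{M(\theta)}.
$$
There $\sqrt\rho$ is denoted $W_2$. Whenever $V$ appears, it is assumed that $|g|\le g_{\max}$ holds $\mu$-almost everywhere.

Put $\kappa=\mu(r^{-2})^{1/2}$. The definitions and $\mu(r)=1$ give
$$
r^2\mu=\rho\,\mu_{2\theta},\qquad C_w=\rho\kappa^2,\qquad \rho,\kappa\ge1,\qquad r\ge\rho/V,\qquad V\ge\rho. \tag{1}
$$

### 2.2. ACCURACY IN THE FIRST WASSERSTEIN DISTANCE

Let $\mathcal L$ be the set of $1$-Lipschitz functions on $\mathbb R^d$ that vanish at the origin. We use the Wasserstein distance only in its dual form,
$$
\mathcal W_1(\nu,\nu')=\sup_{G\in\mathcal L}|\nu(G)-\nu'(G)|.
$$

**Proposition 1.** *Let $q>2$ and $d>2q/(q-2)$. For every $N\ge1$,*
$$
\mathbb E\,\mathcal W_1(\mu_{N,\theta},\mu_\theta)\le C\,M_q(\mu_{2\theta})^{1/q}\sqrt{C_w}\,\big[N^{-1/d}+(\rho/N)^{1/4}\big]. \tag{2}
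$$
*If $|g|\le g_{\max}$, then also*
$$
\mathbb E\,\mathcal W_1(\mu_{N,\theta},\mu_\theta)\le C\,M_q(\mu_{\theta})^{1/q}\big[(\rho/N)^{1/d}+(V/N)^{1/2}\big]. \tag{3}
$$

The supremum over $\mathcal L$ is handled by a deterministic lemma. It says that, up to a small relative error, all Lipschitz functions are bounded linear functionals of one family of vectors in $H=L^2(\mathbb R^d;\mathbb R^d)$.

**Lemma 1.** *Let $d\ge3$ and $a>2$. There are vectors $J_{x,h}\in H$, measurable in $(x,h)\in\mathbb R^d\times(0,\infty)$, with*
$$
\|J_{x,h}\|^2\le Ch^{2-d}(1+|x|)^a,
$$
*and with the following property. For each $G\in\mathcal L$ there is $v\in H$ such that $\|v\|\le C$ and*
$$
|G(x)-\langle v,J_{x,h}\rangle|\le Ch|x|\qquad\text{for all }x,h.
$$
*Here $C$ depends only on $d$ and $a$.*

Since $v$ does not depend on $h$, we may let $h$ vary with $x$. The choice $h=N^{-1/d}$ leads to (2), and $h=(r(x)/N)^{1/d}$ leads to (3).

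## 3. ON THE TV ERROR OF THE SAMPLER

### 3.1. THE FORWARD AND REVERSE PROCESSES

Fix $\eta,\sigma,T>0$. The forward process solves $dx_t=-\eta x_t\,dt+\sqrt2\sigma\,db_t$. Thus $x_t=e^{-\eta t}x_0+\xi_t$, where the Gaussian process $\xi$ is independent of $x_0$. Its stationary law is $\gamma=\mathcal N(0,\sigma^2\eta^{-1}I)$.

Unless indicated otherwise, $x_0\sim\mu_\theta$, and $q_t$ denotes the resulting law of $x_t$ and its density. By the standard time reversal formula [12], $z_t=x_{T-t}$ solves
$$
dz_t=\{\eta z_t+2\sigma^2\nabla\ln q_{T-t}(z_t)\}\,dt+\sqrt2\sigma\,dB_t \tag{4}
$$
for a Brownian motion $B$ independent of $z_0$.

Let $s(x,t)$ be a score estimate. For a step size $\Delta>0$ with $T/\Delta\in\mathbb N$, put $\underline t=\Delta\lfloor t/\Delta\rfloor$ and $\bar t=\Delta\lceil t/\Delta\rceil$. For $\Delta=0$, put $\underline t=\bar t=t$. The sampler is
$$
dy_t=\{\eta y_t+2\sigma^2s(y_{\underline t},T-\underline t)\}\,dt+\sqrt2\sigma\,dB_t,\qquad y_0\sim\gamma. \tag{5}
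$$
We write $\hat p$ for the law of $y_T$ given $s$. For $\Delta>0$, (5) is the explicit DDPM recursion. For $\Delta=0$, speaking of the output presupposes that (5) has a solution on $[0,T]$.

Two errors are assumed small in [1]: the error from the finite horizon and the error from discretization. We keep them explicit, as $\mathrm{TV}(q_T,\gamma)$ and
$$
\operatorname{disc}(s)=\mathbb E\Big(\int_0^T|s(x_{\bar t},\bar t)-s(x_t,t)|^2\,dt\Big)^{1/2},
$$
where $s$ is held fixed in the expectation. The second error vanishes when $\Delta=0$.

### 3.2. SAMPLING WITH A SCORE FITTED ON ANOTHER MEASURE

As in [1], let $f_t=s(\cdot,t)-\nabla\ln q_t$, and measure this one function under different initial laws:
$$
\ell(\nu)=\frac1T\int_0^T\mathbb E_{x_0\sim\nu}|f_t(x_t)|^2\,dt .
$$

**Assumption 1.** Each $f_t$ is $L_t$-Lipschitz, where $L_t$ is deterministic and $C_\eta=\frac1T\int_0^TL_t^2e^{-2\eta t}\,dt<\infty$.

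**Proposition 2.** *Fix $s$ satisfying Assumption 1. If the probability measures $\nu$ and $\mu_\theta$ have finite first moments, then, with an absolute constant $C$,*
$$
\mathrm{TV}(\hat p,\mu_\theta)\le C\sigma\sqrt T\Big(\sqrt{\ell(\nu)}+\sqrt{C_\eta}\,\mathcal W_1(\nu,\mu_\theta)\Big)+\mathrm{TV}(q_T,\gamma)+C\sigma\operatorname{disc}(s).
$$

### 3.3. THE MAIN THEOREM

The estimate $s$ may now depend on the data and on the randomness of training. The remaining hypotheses are those of [1].

**Assumption 2.** $\mathbb E\,\ell(\mu_{N,\theta})\le\varepsilon^2$.

**Assumption 3.** At least one of the following holds.

- (i) $M_q(\mu_{2\theta})^{p/q}\,C_w\,[N^{-p/d}+\sqrt\rho\,N^{-1/2}]\le\delta$.
- (ii) $\mu$ is concentrated on $\{|x|\le M\}$, and $M_q(\mu_\theta)^{p/q}\,[VN^{-p/d}+N^{-1/2}]\le\delta$.

**Theorem 1** ([1, Theorem 4], with all error terms displayed). *Let $p\in\{1,2\}$, $q>p$ and $d>qp/(q-p)$, and suppose Assumptions 1–3 hold. If $p=2$, put $\delta_*=\delta$. If $p=1$, let $\mu$ be concentrated on $\{|x|\le M\}$ and put $\delta_*=M\delta$. Then*
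$$
\mathbb E\,\mathrm{TV}(\hat p,\mu_\theta)\le C\sigma\sqrt T\Big(\varepsilon+\sqrt{C_\eta\delta_*}\Big)+\mathrm{TV}(q_T,\gamma)+C\sigma\,\mathbb E\operatorname{disc}(s).
$$

The bound stated in [1] is $\mathcal O(C_\eta\delta_*+\sqrt{C_\eta\delta_*})$, with $p=2$ paired with (i) and $p=1$ with (ii). Theorem 1 drops the linear term and allows either alternative for either $p$. The statement in [1] suppresses the factor $\sqrt T$ and the training error, both of which occur in its proof. Example 2 shows that a term linear in $\varepsilon$ is unavoidable.

**Remark 1.** In [3], the score error is measured at the grid times. To follow that convention, replace $t$ by $\bar t$ in the integrands defining $\ell$ and $C_\eta$. Proposition 2 and Theorem 1 then hold with $\operatorname{disc}(\nabla\ln q)$ in place of $\operatorname{disc}(s)$. This quantity does not involve $s$, and it is the discretization error estimated in [3]. Our proof covers both conventions.

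## 4. EXAMPLES

Neither example is used in the proofs.

**Example 1 ($\mathcal W_2$ may be infinite).** Take $p=2$, $q=7/3$ and $d=15$, so that $d>qp/(q-p)=14$. Let $\mu(|x|>t)=t^{-3/2}$ for $t\ge1$, and choose $\theta$ and $g$ with $e^{\theta^Tg(x)}=|x|^{-1/2}$.

The integrals $\mu(|x|)$ and $\mu(|x|^{4/3})$ are finite, so $C_w$ and $M_q(\mu_{2\theta})$ are finite. Hence Assumption 3(i) holds with $\delta\to0$ as $N\to\infty$, and Theorem 1 applies. However, $\mu(|x|^{3/2})=\infty$, so $\mu_\theta$ has infinite second moment. Its $\mathcal W_2$ distance from the finitely supported measure $\mu_{N,\theta}$ is therefore infinite, whereas [1, Theorem 2] asserts $\mathbb E\mathcal W_2^2\le C\delta$.

**Example 2 (the training error must appear).** Take $\theta=0$, $\eta=\sigma=1$, $\mu=\gamma$ and $\Delta=0$. Let $s(x,t)=-x+v$ with $|v|=\varepsilon$. Then $f_t\equiv v$, so $C_\eta=0$, and the horizon and discretization errors vanish. The output is $\mathcal N(2(1-e^{-T})v,I)$. For $T\ge1$ and small $\varepsilon$, its TV distance from $\gamma$ is of order $\varepsilon$.

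## 5. CONCLUSION AND FURTHER QUESTIONS

The accuracy of diffusion on reweighed samples follows from one explicit kernel, the variance of an independent average, and a stopped change of measure. We leave two questions open.

- (a) For $p>1$, what is the exact range of $(p,q,d)$ in which the bound of [1, Theorem 2] holds?
- (b) Assumption 2 measures error against the score of $\mu_\theta$, which training does not observe. Which training procedures guarantee it together with Assumption 1?

## REFERENCES

[1] H. Mandal, D. Gupta, R. Gupta, S. R. Iyer, A. Bandyopadhyay, A. Bassamboo, V. Gupta and S. Juneja. Generating DDPM-based samples from tilted distributions. arXiv:2604.03015, 2026.

[2] N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* 162:707–738, 2015.

[3] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim and A. R. Zhang. Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions. arXiv:2209.11215, 2022.

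[4] L. Ambrosio, F. Stra and D. Trevisan. A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields* 173:433–477, 2019.

[5] S. G. Bobkov and M. Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. *Ann. Appl. Probab.* 31:2567–2584, 2021.

[6] V. Divol. A short proof on the rate of convergence of the empirical measure for the Wasserstein distance. arXiv:2101.08126, 2021.

[7] J. Horowitz and R. L. Karandikar. Mean rates of convergence of empirical measures in the Wasserstein metric. *J. Comput. Appl. Math.* 55:261–273, 1994.

[8] M. Ledoux and J.-X. Zhu. On optimal matching of Gaussian samples III. arXiv:1911.07579, 2019.

[9] S. Coste and M. Goldman. The Wasserstein cost of importance sampling. arXiv:2605.30055, 2026.

[10] Yu. M. Kabanov, R. Sh. Liptser and A. N. Shiryaev. On the variation distance for probability measures defined on a filtered space. *Probab. Theory Related Fields* 71:19–35, 1986.

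[11] S. Gupta, A. Parulekar, E. Price and Z. Xun. Improved sample complexity bounds for diffusion model training. arXiv:2311.13745, 2023.

[12] U. G. Haussmann and E. Pardoux. Time reversal of diffusions. *Ann. Probab.* 14:1188–1205, 1986.

[13] D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*, 3rd edition. Springer, 1999.

## APPENDIX A. PROOFS

### A.1. LINEARIZING LIPSCHITZ FUNCTIONS: PROOF OF LEMMA 1

Let $c_d$ be the area of the unit sphere. Away from the origin, put
$$
\phi(x)=|x|^{d/2-1}(1+|x|)^{a/2},\qquad u=G/\phi,\qquad v=\nabla u .
$$
The function $u$ is locally Lipschitz there and tends to $0$ at infinity. Since $|G(x)|\le|x|$ and $|\nabla\phi|\le C\phi/|x|$, we have $|v|\le C/\phi$ almost everywhere. As $a>2$,
$$
\|v\|^2\le C\int_0^\infty t(1+t)^{-a}\,dt\le C .
$$

If $x=0$ or $h>1/2$, the choice $J_{x,h}=0$ works. Otherwise take the truncated Newtonian field
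$$
J_{x,h}(z)=\frac{\phi(x)}{c_d}\,\frac{x-z}{|x-z|^d}\,\mathbf 1_{\{|z-x|>h|x|\}} .
$$
Use polar coordinates $z=x+t\omega$, and note that almost every ray misses the origin. This gives
$$
\|J_{x,h}\|^2=\frac{\phi(x)^2}{c_d}\int_{h|x|}^\infty t^{1-d}\,dt=\frac{h^{2-d}(1+|x|)^a}{(d-2)c_d}
$$
and
$$
\langle v,J_{x,h}\rangle=-\frac{\phi(x)}{c_d}\int_{S^{d-1}}\int_{h|x|}^\infty\partial_t u(x+t\omega)\,dt\,d\omega=\frac{\phi(x)}{c_d}\int_{S^{d-1}}u(x+h|x|\omega)\,d\omega .
$$
On the ball $\{|z-x|\le|x|/2\}$ we have $\phi(z)\ge\phi(x)/C$, so $u$ is $C/\phi(x)$-Lipschitz there. The last expression therefore differs from $\phi(x)u(x)=G(x)$ by at most $Ch|x|$. ∎

### A.2. ACCURACY OF THE REWEIGHED SAMPLES: PROOF OF PROPOSITION 1

The hypothesis forces $d\ge3$. We may assume that the right side of the bound being proved is finite. If the $q$-th moment in it is zero, then $\mu=\delta_0$ and there is nothing to prove. Otherwise, dilate space, keeping the weights, so that this moment equals $1$. Both sides scale by the same factor.

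Put $Z=|1-1/\bar r|$ and $m=\lambda(|x|)$. Since $\mu_{N,\theta}=\lambda/\bar r$,
$$
\mathcal W_1(\mu_{N,\theta},\mu_\theta)\le D+Zm,\qquad\text{where}\quad D=\sup_{G\in\mathcal L}|\lambda(G)-\mu_\theta(G)|. \tag{6}
$$
Let $a>2$, let $h$ be a positive measurable function, and put $J(x)=J_{x,h(x)}$. By Lemma 1,
$$
D\le C(\lambda+\mu_\theta)(h|x|)+C\|\lambda(J)-\mu_\theta(J)\| .
$$
Here $\mathbb E\lambda=\mu_\theta$, and $\lambda(J)$ is the average of the i.i.d. vectors $r(X_i)J(X_i)\in H$. Hence $\mathbb E\|\lambda(J)-\mu_\theta(J)\|^2\le\mu(r^2\|J\|^2)/N$, and
$$
\mathbb ED\le C\mu(rh|x|)+C\Big[\frac1N\,\mu\big(r^2h^{2-d}(1+|x|)^a\big)\Big]^{1/2}. \tag{7}
$$
We also have $\mathbb E(\bar r-1)^2\le\rho/N$.

*Proof of (2).* Here $M_q(\mu_{2\theta})=1$, so (1) gives
$$
\mu(r|x|)^2\le\mu(r^2|x|^2)\le\rho,\qquad \mu\big(r^2(1+|x|)^q\big)\le C\rho .
$$
Thus $\mathbb Em\le\sqrt\rho$ and $\operatorname{Var}m\le\rho/N$. Taking $h=N^{-1/d}$ and $a=q$ in (7) gives
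$$
\mathbb ED\le C\sqrt\rho\,N^{-1/d}\le C\sqrt{C_w}\,N^{-1/d}.
$$

By convexity $\mathbb E\bar r^{-2}\le\kappa^2$, so $\mathbb EZ^2\le1+\kappa^2\le2\kappa^2$. Cauchy–Schwarz applied to $Z=|\bar r-1|/\bar r$ gives $\mathbb EZ\le\kappa\sqrt{\rho/N}$. Taking the geometric mean with $\mathbb EZ\le\sqrt2\kappa$, we get $\mathbb EZ\le2\kappa(\rho/N)^{1/4}$. Therefore
$$
\mathbb E[Zm]\le\mathbb EZ\,\mathbb Em+\sqrt{\mathbb EZ^2\operatorname{Var}m}\le\kappa\sqrt\rho\,\big[2(\rho/N)^{1/4}+\sqrt{2/N}\big]\le4\sqrt{C_w}\,(\rho/N)^{1/4}.
$$
Substituting in (6) proves (2).

*Proof of (3).* Here $M_q(\mu_\theta)=1$. Take $h=(r/N)^{1/d}$ and $a=q(1-2/d)$. The condition $a>2$ is exactly the hypothesis $d>2q/(q-2)$.

Both terms of (7) are at most $CN^{-1/d}\sqrt I$, the first by Cauchy–Schwarz, where $I=\mu_\theta\big(r^{2/d}(1+|x|)^a\big)$. By Hölder's inequality,
$$
I\le\mu_\theta(r)^{2/d}\,\mu_\theta\big((1+|x|)^q\big)^{1-2/d}\le C\rho^{2/d}.
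$$
So $\mathbb ED\le C(\rho/N)^{1/d}$.

Next, $Zm=|\bar r-1|\,\mu_{N,\theta}(|x|)$. Since $\bar r\ge\rho/V$ by (1),
$$
\mathbb E\big[\mu_{N,\theta}(|x|)^2\big]\le\mathbb E\,\mu_{N,\theta}(|x|^2)\le\frac V\rho\,\mathbb E\lambda(|x|^2)\le\frac V\rho .
$$
Cauchy–Schwarz gives $\mathbb E[Zm]\le\sqrt{V/N}$, and (6) proves (3). ∎

### A.3. FROM SCORE ERROR TO TV ERROR: PROOF OF PROPOSITION 2

We use two textbook facts [13, Chapters IV and VIII]. Let $\beta$ be progressively measurable with $U=\int_0^T|\beta_t|^2\,dt\le1$, and let $S=\int_0^T\beta_t\cdot dB_t$.

- *Girsanov's theorem.* The measure $d\mathbb Q=e^{S-U/2}\,d\mathbb P$ is a probability that agrees with $\mathbb P$ at time $0$. Under $\mathbb Q$, the process $B'_t=B_t-\int_0^t\beta_{t'}\,dt'$ is a Brownian motion in the same filtration.
- *The Burkholder–Davis–Gundy inequality.* $\mathbb E|S|\le C\,\mathbb E\sqrt U$, with an absolute constant $C$.

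Starting (5) from $q_T$ instead of $\gamma$ changes its output law by at most $\mathrm{TV}(q_T,\gamma)$. So assume that it starts from $q_T$. Put
$$
\alpha_t=\sqrt2\sigma\big[s(z_{\underline t},T-\underline t)-\nabla\ln q_{T-t}(z_t)\big],\qquad A=\int_0^T|\alpha_t|^2\,dt .
$$
We first show that
$$
\mathrm{TV}(\hat p,\mu_\theta)\le C\,\mathbb E\sqrt A. \tag{8}
$$

We may assume $A<\infty$ almost surely. Let $\beta$ equal $\alpha$ until $\int_0^t|\alpha|^2$ reaches $1$, and let it vanish afterwards. Then $U=A\wedge1$. Let $y$ solve (5) from $y_0=z_0$ with driving path $B'$, so that $y_T$ has law $\hat p$ under $\mathbb Q$.

On $\{A<1\}$, equation (4) shows that $z$ solves the same equation with the same driving path. Hence $y=z$ on this event. For $\Delta>0$ this follows step by step. For $\Delta=0$ it follows from Gronwall's lemma and continuity at $T$, because on each interval $[0,T']$ with $T'<T$, Assumption 1 makes the drift locally Lipschitz with a time-integrable constant.

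Using $1-e^{t}\le-t$, we obtain for every Borel set $\Gamma$
$$
\begin{aligned}
\mu_\theta(\Gamma)-\hat p(\Gamma)&\le\mathbb P(A\ge1)+\mathbb P(y_T\in\Gamma)-\mathbb Q(y_T\in\Gamma)\\
&\le\mathbb P(A\ge1)+\mathbb E\big(1-e^{S-U/2}\big)_+\\
&\le\mathbb P(A\ge1)+\mathbb E|S|+\tfrac12\mathbb E(A\wedge1).
\end{aligned}
$$
Each of the last three terms is at most $C\,\mathbb E\sqrt A$. This proves (8).

It remains to estimate $\mathbb E\sqrt A$. In forward time, the bracket defining $\alpha$ is
$$
s(x_{\bar t},\bar t)-\nabla\ln q_t(x_t)=f_t(x_t)+\big[s(x_{\bar t},\bar t)-s(x_t,t)\big]. \tag{9}
$$
Define $F(x)=\sqrt{\ell(\delta_x)}$. The triangle inequality in $L^2(dt)$ and Jensen's inequality conditional on $x_0$ give
$$
\mathbb E\sqrt A\le\sqrt2\sigma\big[\sqrt T\,\mu_\theta(F)+\operatorname{disc}(s)\big]. \tag{10}
$$

Now $F(x)$ is the norm of $f_t(e^{-\eta t}x+\xi_t)$ in $L^2(T^{-1}dt\otimes\mathbb P)$. The triangle inequality in that space and Assumption 1 give $F(x)\le F(x')+\sqrt{C_\eta}\,|x-x'|$. We may assume $\nu(F^2)=\ell(\nu)<\infty$, so $F$ is finite and $\sqrt{C_\eta}$-Lipschitz. Consequently
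$$
\mu_\theta(F)\le\nu(F)+\sqrt{C_\eta}\,\mathcal W_1(\nu,\mu_\theta)\le\sqrt{\ell(\nu)}+\sqrt{C_\eta}\,\mathcal W_1(\nu,\mu_\theta).
$$
Together with (8) and (10), this proves the proposition.

Under the convention of Remark 1, write the right side of (9) instead as $f_{\bar t}(x_{\bar t})+[\nabla\ln q_{\bar t}(x_{\bar t})-\nabla\ln q_t(x_t)]$. The rest is unchanged, with $\bar t$ in place of $t$ in the description of $F$. ∎

### A.4. ACCURACY OF THE TILTED SAMPLES: PROOF OF THEOREM 1

We claim that
$$
\big(\mathbb E\,\mathcal W_1(\mu_{N,\theta},\mu_\theta)\big)^2\le C\delta_* . \tag{11}
$$

Let $p=2$. Under Assumption 3(i), square (2). Under Assumption 3(ii), square (3) and use $(\rho/N)^{2/d}+V/N\le2VN^{-2/d}$, which holds because $1\le\rho\le V$ and $d\ge3$.

Let $p=1$. Regard $\mathbb R^d$ as a subspace of $\mathbb R^{2d}$, which changes neither $\mathcal W_1$ nor the weights. The conditions $q>1$ and $d>q/(q-1)$ say exactly that the pair $(2d,2q)$ is admissible for $p=2$. For any probability measure $\nu$ on $\{|x|\le M\}$,
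$$
M_{2q}(\nu)^{2/(2q)}\le M\,M_q(\nu)^{1/q},\qquad\text{and}\qquad N^{-2/(2d)}=N^{-1/d}.
$$
So Assumption 3 with parameters $(1,q,d,\delta)$ implies Assumption 3 with parameters $(2,2q,2d,M\delta)$. The case $p=2$ now gives (11).

Finally, $\mu_\theta$ has a finite first moment, either by bounded support or by $\mu(r|x|)^2\le\rho M_2(\mu_{2\theta})$. Condition on the data and on $s$, and apply Proposition 2 with $\nu=\mu_{N,\theta}$. Taking expectations, and using (11) and $\mathbb E\sqrt{\ell(\mu_{N,\theta})}\le\varepsilon$, proves the theorem. ∎
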